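\documentclass[12pt]{article}
\usepackage[top=2cm, bottom=2cm, left=2cm, right=2cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\def\R{\mathbb{R}}
\def\E{\mathsf{E}}
\def\prob{\mathsf{Pr}}
\def\Var{\mathsf{Var}}
\def\im{\mathrm{i}}
\def\eps{\varepsilon}

\begin{document}
\title{On Feedback, Independent Sampling and Infinite Divisibility\\
in Random Consensus Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the law of the consensus value for linear dynamics driven by
independent random stochastic matrices that have a common steady state $\pi$
in expectation and diagonal entries at least $\gamma\in(0,1)$. We ask how
many independent samples from $\pi$ one run of such dynamics is worth. The
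sampling theorem shows that the vector of consensus weights is dominated in
convex order by the empirical distribution of
$n=\lfloor 1/(1-\gamma)\rfloor$ samples, for any number of agents. No larger
$n$ is valid for the whole class. We then characterize the worst case. The
variance of the consensus value is at most $1-\gamma$ times the
$\pi$-weighted variance of the initial values. We prove that this bound can
be approached, with the distribution of the initial values and its variance
converging to those of a nondegenerate law of finite variance, if and only if
that law is infinitely divisible. The limit law of the consensus value is
then uniquely determined. For $\gamma=1-1/n$, it is exactly the law of the
mean of $n$ independent samples.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Agents that average their values over a random directed network usually
agree on a random number. Touri and Nedi\'c~\cite{TN11} determined when
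agreement occurs for independent models having a feedback property and a
common steady state $\pi>0$ in expectation: such a model is ergodic exactly
when the flow across every cut is infinite. They also showed that the agreed
value is $\lambda_\pi^Tx(0)$, where $\lambda_\pi$ is a random stochastic
vector with mean $\pi$. A run of the dynamics is therefore an unbiased
estimator of the weighted average $\pi^Tx(0)$.

A poll is another unbiased estimator of this average: one draws $n$ agents
independently from $\pi$ and averages their values. In this paper, we ask
whether the two assumptions of~\cite{TN11} make the consensus value as good
as a poll, and if so, of what size. By ``as good'' we mean that its expected
loss is no larger for every convex loss function and every initial state. The
size of the feedback constant, which is irrelevant for ergodicity, turns out
to decide the answer. An agent that keeps a fraction $\gamma$ of its own
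value can be viewed as moving only a fraction $1-\gamma$ of the time. Up to
$1/(1-\gamma)$ sampled agents can thus take turns, and correlations between
the rows of a matrix never affect them.

For independent models with a common steady state in expectation and strong
feedback constant $\gamma\in(0,1)$, our contributions are the following:
1)~every continuous convex function of $n\le 1/(1-\gamma)$ independently
sampled agents yields a stochastic Lyapunov function
(Theorem~\ref{thm:lyapunov});
2)~the vector $\lambda_\pi$ is as good as a poll of size
$\lfloor1/(1-\gamma)\rfloor$, and this size is optimal for the class
(Theorem~\ref{thm:sampling} and Corollary~\ref{cor:optimal});
3)~among nondegenerate laws of finite variance, the limiting distributions of
initial values that allow the worst-case variance are precisely the
infinitely divisible ones, and each of them determines the worst-case limit
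law of the consensus value (Theorem~\ref{thm:main}).
The first two statements are informative when $\gamma\ge\frac12$, while the
third is informative for every $\gamma\in(0,1)$.

Earlier work on the accuracy of random consensus has centered on the
variance. For i.i.d.\ models, it was analyzed for particular algorithms
in~\cite{FZ08} and expressed through eigenvectors of moment matrices
in~\cite{TJ10}. Sharp variance estimates for asynchronous dynamics on graphs
appear in~\cite{Berenbrink23,EPP22}. The whole law is known for special
models, such as the Dirichlet models of~\cite{CL94}. The closest work is that
of Frasca and Hendrickx~\cite{FH13}. For i.i.d.\ models with uniform $\pi$,
their Theorems~1 and~4 imply that the variance of the consensus value is at
most $1-\gamma$ times the variance of the initial values. When
$\gamma=1-1/n$, our sampling theorem extends this inequality, with no loss in
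the constant, from the square to all convex functions of the whole weight
vector. For every $\gamma$, we find the cases of asymptotic equality in it.
Our results allow arbitrarily correlated simultaneous updates; when few
agents update at a time, smaller variance bounds are available
in~\cite{FH13,EPP22}. To our knowledge, neither the comparison with a poll
nor the role of infinite divisibility has been observed before.

Several ideas that we use come from elsewhere. Convex Lyapunov functions of a
single sampled agent are due to Touri and Nedi\'c~\cite{TN14}. The form of
our comparison follows Hoeffding's theorem on sampling without
replacement~\cite{Hoeffding63}. Moving only one of two lazy walks at a time
is a familiar coupling device~\cite[Chapter~5]{LP17}; it differs from the
conditionally independent walks used to compute moments
in~\cite{Berenbrink23,EPP22}. The final step in identifying the limit law is
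a standard argument from martingale limit theory~\cite{BE71},
\cite[Chapter~VIII]{JS03}.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:sampling}
proves the sampling theorem and examines its assumptions.
Section~\ref{sec:shift} constructs nearly extremal models, and
Section~\ref{sec:extremal} shows that near extremality forces infinite
divisibility. Section~\ref{sec:conclusion} contains closing remarks.

\medskip
\noindent{\bf Notation and Basic Terminology.}
The agents form the set $[m]=\{1,\ldots,m\}$. The standard basis vectors of
$\R^m$ are $e_1,\ldots,e_m$, and $e$ is their sum. A stochastic vector has
nonnegative entries adding up to~1, and a stochastic matrix has stochastic
rows. For $S\subseteq[m]$ we put $v(S)=\sum_{i\in S}v_i$, and for a scalar
$a$ we put $a_+=\max\{a,0\}$. The imaginary unit is $\im$, and $\hat\mu$ is
the characteristic function of a law $\mu$ on $\R$.

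\section{Problem Formulation and Terminology}\label{sec:problem}

A {\it model} is a sequence $\{W(k)\}_{k\ge0}$ of random $m\times m$
stochastic matrices. From a deterministic initial state $x(0)$, it generates
\begin{equation}\label{eqn:dyn}
x_i(k+1)=\sum_{j=1}^mW_{ij}(k)x_j(k),\qquad i\in[m],\ k\ge0.
\end{equation}
The model is {\it ergodic} if almost surely, for every $t$, the product
$W(k)\cdots W(t)$ converges to a matrix with identical rows. We write $\E_k$
for the conditional expectation given $W(0),\ldots,W(k-1)$. Throughout,
\[\gamma\in(0,1)\qquad\hbox{and}\qquad q=1-\gamma.\]

\begin{definition}
A $\gamma$-model is a model with independent matrices, together with a
stochastic vector $\pi$, such that for all $k\ge0$ and $i\in[m]$,
\[\pi^T\E[W(k)]=\pi^T\qquad\hbox{and}\qquad W_{ii}(k)\ge\gamma\quad a.s.\]
\end{definition}

These are the common steady state in expectation and the strong feedback
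property of~\cite{TN11}. Equivalently,
\begin{equation}\label{eqn:B}
W(k)=\gamma I+qB(k),\qquad\hbox{where $B(k)$ is stochastic and }
\E_k[\pi^TB(k)]=\pi^T.
\end{equation}
We use two results of~\cite{TN11}. By Lemmas~9 and~10 there, in any
$\gamma$-model the limit
\[\lambda_\pi^T=\lim_{k\to\infty}\pi^TW(k)\cdots W(0)\]
exists almost surely and is a stochastic vector with mean $\pi^T$. By
Theorem~6 there, if also $\pi>0$ and
$\sum_k\sum_{i\in S,j\notin S}\E[W_{ij}(k)+W_{ji}(k)]=\infty$ for each
nonempty proper subset $S$ of $[m]$, then the model is ergodic and every
$x_i(k)$ converges to $\lambda_\pi^Tx(0)$. We call $\lambda_\pi^Tx(0)$ the
{\it consensus value} in all cases, since our upper bounds do not require
ergodicity.

Let $\bar\pi_n=\frac1n(e_{J_1}+\cdots+e_{J_n})$, where $J_1,\ldots,J_n$ are
independent with law $\pi$. A poll of size $n$ returns $\bar\pi_n^Tx(0)$.

\begin{definition}
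A model is worth $n$ samples if
$\E[\varphi(\lambda_\pi)]\le\E[\varphi(\bar\pi_n)]$ for every continuous
convex function $\varphi$ on the set of stochastic vectors.
\end{definition}

To describe the worst case, we need to compare networks of different sizes.

\begin{definition}\label{def:system}
A $\gamma$-system is a $\gamma$-model with an initial state $x(0)\in\R^m$
such that $\pi^Tx(0)=0$ and $\sigma^2=\sum_i\pi_ix_i(0)^2>0$. Its profile is
the law that places mass $\pi_i$ at $x_i(0)$ for each $i$. Its deficit is the
number $\eps$ defined by
\[\Var\big(\lambda_\pi^Tx(0)\big)=(1-\eps)\,q\,\sigma^2.\]
A sequence of $\gamma$-systems approximates a law $\mu$ if their profiles
converge weakly to $\mu$ and the variances of the profiles converge to the
variance of $\mu$.
\end{definition}

The centering $\pi^Tx(0)=0$ costs no generality. We will see in
Lemma~\ref{lemma:deficit} that $\eps\ge0$. Along a sequence of systems,
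$\gamma$ is fixed, while $m$, $\pi$ and the model may change.

A law is {\it infinitely divisible} if, for every $N$, it is the law of a sum
of $N$ i.i.d.\ random variables. We rely on the following classical
facts~\cite[Sections 7, 8 and 24]{Sato99}. If $\nu$ is a measure on
$\R\setminus\{0\}$ with $\int z^2\nu(dz)<\infty$, then
\begin{equation}\label{eqn:LK}
t\mapsto\exp\int\left(e^{\im tz}-1-\im tz\right)\nu(dz)
\end{equation}
is the characteristic function of an infinitely divisible law. Weak limits of
infinitely divisible laws are infinitely divisible. Such a law $\mu$ has
unbounded support unless it is a point mass, and $\hat\mu=e^{\Lambda}$ for a
unique continuous function $\Lambda$ with $\Lambda(0)=0$, which we call its
{\it exponent}.

\section{Feedback and Independent Sampling}\label{sec:sampling}

We first construct a family of Lyapunov functions, and then apply it to the
rows of the matrix product. We close the section by showing that both
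assumptions on the model matter.

\subsection{Lyapunov Functions of Several Agents}

Here we let the values $x_i(k)$ in~\eqref{eqn:dyn} lie in a convex subset $K$
of a Euclidean space. For $\mathbf{j}=(j_1,\ldots,j_n)\in[m]^n$, let
$x_{\mathbf j}=(x_{j_1},\ldots,x_{j_n})$ and
$\pi_{\mathbf j}=\pi_{j_1}\cdots\pi_{j_n}$. Given $f:K^n\to\R$, define
\[V_f(x)=\sum_{\mathbf j\in[m]^n}\pi_{\mathbf j}\,f(x_{\mathbf j}).\]
The quadratic function of~\cite{TN11} is the case $n=2$,
$f(u,v)=\frac12(u-v)^2$.

\begin{theorem}\label{thm:lyapunov}
Consider a $\gamma$-model and an integer $1\le n\le1/(1-\gamma)$. For every
continuous convex $f:K^n\to\R$, the sequence $\{V_f(x(k))\}$ is a
supermartingale.
\end{theorem}

\begin{proof}
The values stay in the convex hull of the initial values, so the sequence is
bounded. Let $\mathbf j[\ell\to i]$ be the tuple $\mathbf j$ with its
$\ell$th entry replaced by $i$. We claim that
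\begin{equation}\label{eqn:turns}
x_{\mathbf j}(k+1)=(1-nq)\,x_{\mathbf j}(k)
+q\sum_{\ell=1}^n\sum_{i=1}^mB_{j_\ell i}(k)\,x_{\mathbf j[\ell\to i]}(k).
\end{equation}
Indeed, in the $r$th component of the right side, each $\ell\ne r$
contributes $qx_{j_r}(k)$. That component is therefore
$(1-q)x_{j_r}(k)+q\sum_iB_{j_ri}(k)x_i(k)$, which is $x_{j_r}(k+1)$
by~\eqref{eqn:B}. This holds whether or not the entries of $\mathbf j$ are
distinct.

Since $nq\le1$, the right side of~\eqref{eqn:turns} is a convex combination.
Hence
\[V_f(x(k+1))\le(1-nq)V_f(x(k))
+q\sum_{\ell=1}^n\ \sum_{\mathbf j,\,i}\pi_{\mathbf j}B_{j_\ell i}(k)\,
f\big(x_{\mathbf j[\ell\to i]}(k)\big).\]
Fix $\ell$. The argument of $f$ does not involve $j_\ell$ and is determined
by $W(0),\ldots,W(k-1)$. Moreover,
$\E_k[\sum_{j_\ell}\pi_{j_\ell}B_{j_\ell i}(k)]=\pi_i$ by~\eqref{eqn:B}. Thus
the sum over $\mathbf j$ and $i$ has conditional expectation $V_f(x(k))$, and
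we get $\E_k[V_f(x(k+1))]\le V_f(x(k))$.
\end{proof}

The point of~\eqref{eqn:turns} is that it is linear in $B(k)$. This is why an
assumption on the expected matrices alone controls a function of $n$ agents.

\subsection{Comparison with a Poll}

\begin{theorem}\label{thm:sampling}({\it Sampling Theorem}) \
Every $\gamma$-model is worth $n$ samples for each integer
$1\le n\le1/(1-\gamma)$.
\end{theorem}

\begin{proof}
Let $K$ be the set of stochastic vectors in $\R^m$ and let $x_i(0)=e_i$. Then
$x_i(k)^T$ is the $i$th row of $W(k-1)\cdots W(0)$, so
$\sum_i\pi_ix_i(k)\to\lambda_\pi$ almost surely. For a continuous convex
$\varphi$ on $K$, put $f(u_1,\ldots,u_n)=\varphi(\frac1n\sum_\ell u_\ell)$.
Jensen's inequality and Theorem~\ref{thm:lyapunov} give
\[\E\Big[\varphi\Big(\sum_i\pi_ix_i(k)\Big)\Big]\le\E[V_f(x(k))]
\le V_f(x(0))=\E[\varphi(\bar\pi_n)].\]
We let $k\to\infty$ and use bounded convergence.
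\end{proof}

The theorem has an equivalent form, which says that the consensus value is
the conditional expectation of a poll.

\begin{corollary}\label{cor:coupling}
Under the assumptions of Theorem~\ref{thm:sampling}, an extension of the
probability space carries agents $J_1,\ldots,J_n$ that are mutually
independent with law $\pi$ and satisfy
\[\prob\big(J_\ell=i\mid W(0),W(1),\ldots\big)=(\lambda_\pi)_i
\qquad\hbox{a.s.\ for all $\ell$ and $i$}.\]
\end{corollary}

\begin{proof}
Strassen's theorem~\cite{Strassen65} states that integrable random vectors
$U,U'$ with $\E[\varphi(U)]\le\E[\varphi(U')]$ for all convex $\varphi$ can be
coupled so that $\E[U'\mid U]=U$. Using the transition kernel of this
coupling, draw $U'$ from $\lambda_\pi$ with additional independent
randomness. Then $U'$ has the law of $\bar\pi_n$, and its conditional mean
given the model is $\lambda_\pi$. List each agent $i$ exactly $nU'_i$ times
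and shuffle the list uniformly. The counts are multinomial, so the entries
$J_1,\ldots,J_n$ are i.i.d.\ with law $\pi$. Given $U'$ and the model, each
entry has law $U'$. Averaging over $U'$ completes the proof.
\end{proof}

We mention two applications, with $n$ as in Theorem~\ref{thm:sampling}.

\medskip
\noindent\textit{Influence of a Minority}.\quad
Let $\pi(S)=p$, let $0\le j<n$ be an integer, and let $u>0$. Take
$\varphi(v)=(nv(S)-j)_+$. The variable $n\bar\pi_n(S)$ is binomial, and
$(b-j)_+\le\binom b{j+1}$ for integers $b\ge0$. Markov's inequality gives
\[\prob\Big(\lambda_\pi(S)\ge\frac{j+u}n\Big)
\le\frac1u\binom n{j+1}p^{\,j+1}.\]
For $\gamma=\frac12$, a group of weight $p$ thus obtains a share
$\frac12+h$ with probability at most $p^2/(2h)$. As $p\to0$, the variance
bound gives only the order $p$, and even the Chernoff bound for two samples
gives only $p^{1+2h}$. The order $p^2$ is attained for $0<h\le\frac14$ by
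$W(k)=\frac12(I+ee_{J(k)}^T)$, with $J(k)$ i.i.d.\ of law $\pi$, since then
$\lambda_\pi=\sum_{k\ge0}2^{-k-1}e_{J(k)}$.

\medskip
\noindent\textit{Initial States Chosen in Hindsight}.\quad
For any nonempty bounded set $\mathcal X\subset\R^m$,
\[\E\Big[\sup_{x\in\mathcal X}|(\lambda_\pi-\pi)^Tx|\Big]
\le\E\Big[\sup_{x\in\mathcal X}|(\bar\pi_n-\pi)^Tx|\Big].\]
So expectation bounds for empirical processes apply when the initial state is
picked from $\mathcal X$ with knowledge of all the matrices. For instance, if
$\mathcal X$ consists of the nondecreasing vectors in $[0,1]^m$, the
supremum on the right is the Kolmogorov--Smirnov statistic. It exceeds $t$
with probability at most $2e^{-2nt^2}$~\cite{Massart90}, so both sides are at
most $1.3/\sqrt n$ for every $m$.

\subsection{Role of the Assumptions}

In~\cite{TN11}, a model has the {\it feedback property} with constant
$\gamma$ if $\E[W_{ii}(k)W_{ij}(k)]\ge\gamma\E[W_{ij}(k)]$ for all $k$ and
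$i\ne j$. For the infinite flow theorem, this serves as well as strong
feedback. For the sampling theorem it does not, however close $\gamma$ is
to~1.

\begin{example}\label{exam:feedback}
Choose $u\in(0,1-\gamma)$, and then $h\in(0,1)$ so small that
$(1-h)u(1-u)\ge\gamma(h+(1-h)u)$. Let $m=2$ and $0<\pi_1<h$. Let the matrices
be i.i.d.\ copies of $(1-U)I+Uee_J^T$, where $J$ has law $\pi$ and,
independently, $U=1$ with probability $h$ and $U=u$ otherwise. The model has
steady state $\pi$ in expectation and the feedback property with constant
$\gamma$. With probability $h\pi_1$ we have $W(0)=ee_1^T$, and then
$\lambda_\pi=e_1$. For $\varphi(v)=(2v_1-1)_+$, we get
$\E[\varphi(\lambda_\pi)]\ge h\pi_1>\pi_1^2=\E[\varphi(\bar\pi_2)]$. The model
is not worth two samples. $\square$
\end{example}

Without a common steady state, one might try to sample from the mean of the
consensus weights. This fails too.

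\begin{example}\label{exam:steady}
Let $m=3$. Let $W(0)$ have rows $e_1^T$, $e_2^T$ and $\frac12(e_3+e_J)^T$,
with $J$ uniform on $\{1,2\}$, and let $W(k)=\frac12(I+ee_3^T)$ for $k\ge1$.
This model is independent and ergodic, with diagonal entries at least
$\frac12$. Its consensus weights $\frac12(e_3+e_J)$ have mean
$(\frac14,\frac14,\frac12)^T$. For $x(0)=(1,-1,0)^T$, the consensus value has
absolute value $\frac12$, whereas a poll of size two drawn from the mean
weights has expected absolute value $\frac38$. $\square$
\end{example}

\section{Model with a Common Shift}\label{sec:shift}

We now construct systems with a small deficit. Fix integers $b\ge2$ and
$N\ge1$, and let the agents be the words $w=(w_1,\ldots,w_N)\in[b]^N$. Let
$\zeta(0),\zeta(1),\ldots$ be independent and uniform on $[b]$. At time $k$,
every agent uses the same letter $\zeta(k)$ to choose a neighbor in the de
Bruijn graph:
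\begin{equation}\label{eqn:shift}
x_w(k+1)=\gamma\,x_w(k)+q\,x_{(w_2,\ldots,w_N,\zeta(k))}(k).
\end{equation}
This is an i.i.d.\ $\gamma$-model with uniform $\pi$. The graph is strongly
connected, so the expected flow across each cut is infinite and the model is
ergodic.

\begin{lemma}\label{lemma:shift}
Let $g:[b]\to\R$ be nonzero with $\sum_jg(j)=0$. The model~\eqref{eqn:shift}
with $x_w(0)=\sum_{r=1}^Ng(w_r)$ is a $\gamma$-system whose deficit satisfies
$0\le\eps\le\sqrt{\gamma/(2N)}$.
\end{lemma}

\begin{proof}
Let $v=\frac1b\sum_jg(j)^2$, so that the profile has mean zero and variance
$\sigma^2=Nv$. Consider independent trials with success probability $q$, and
let $p_r(k)$ be the probability of fewer than $r$ successes in $k$ trials.
Then $p_0(k)=0$ and, for $r\ge1$, we have $p_r(0)=1$ and
$p_r(k+1)=\gamma p_r(k)+qp_{r-1}(k)$. Induction on $k$ in~\eqref{eqn:shift}
gives
\[x_w(k)=\sum_{r=1}^Np_r(k)\,g(w_r)+q\sum_{t=0}^{k-1}p_N(t)\,g(\zeta(t)).\]
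Let $T$ be the number of trials up to and including the $N$th success. Then
$p_N(t)=\prob(T>t)$, and the consensus value is
$q\sum_{t\ge0}\prob(T>t)g(\zeta(t))$. If $T'$ is an independent copy of $T$,
the variance of this value is
\[q^2v\sum_{t\ge0}\prob(T>t)^2=q^2v\,\E[\min\{T,T'\}]
=q^2v\Big(\E[T]-\tfrac12\E|T-T'|\Big).\]
Since $\E[T]=N/q$, we get $\eps=\frac q{2N}\E|T-T'|$. Finally,
$\E|T-T'|\le\sqrt{2\Var(T)}=\sqrt{2N\gamma}/q$.
\end{proof}

\begin{corollary}\label{cor:optimal}
All $\gamma$-models are worth $n$ samples if and only if $n\le1/(1-\gamma)$.
The same holds within the class of ergodic i.i.d.\ $\gamma$-models with
uniform $\pi$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:sampling}. If the models~\eqref{eqn:shift}
are worth $n$ samples, then the choice $\varphi(v)=(v^Tx(0))^2$ gives
$(1-\eps)q\le1/n$. Letting $N\to\infty$ in Lemma~\ref{lemma:shift}, we obtain
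$q\le1/n$.
\end{proof}

The profiles in Lemma~\ref{lemma:shift} are laws of sums of many i.i.d.\
terms, which leads to the following result.

\begin{theorem}\label{thm:sufficient}
Let $\mu$ be infinitely divisible, with mean zero and variance
$\sigma^2\in(0,\infty)$. Then $\mu$ is approximated by a sequence of ergodic
i.i.d.\ $\gamma$-systems with uniform $\pi$ whose deficits tend to zero.
\end{theorem}

\begin{proof}
For each $N$, the $N$th convolution root of $\mu$ has mean zero and variance
$\sigma^2/N$. Let $Q\in L^2(0,1)$ be its quantile function. Let $g(j)$ be the
average of $Q$ over $(\frac{j-1}b,\frac jb]$, with $b$ so large that the step
function $Q_b(u)=g(\lceil bu\rceil)$ is nonzero and
$\|Q-Q_b\|_{L^2}\le1/N$. Let $U_1,\ldots,U_N$ be independent and uniform on
$(0,1)$. Then $\sum_rQ(U_r)$ has law $\mu$, while the law of
$\sum_rQ_b(U_r)$ is the profile of the system in Lemma~\ref{lemma:shift}. The
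variables $Q(U_r)-Q_b(U_r)$ are independent and centered, so the two sums are
at $L^2$ distance at most $N^{-1/2}$. Hence these systems approximate $\mu$,
and their deficits tend to zero by Lemma~\ref{lemma:shift}.
\end{proof}

\section{Systems with Small Deficit}\label{sec:extremal}

In Section~\ref{sec:shift}, we built the independent summands into the
initial state. We now show that this was unavoidable. When the deficit is
small, the random part of each update shifts all agents by nearly the same
amount. The steady state condition then forces the update to remove a small
convolution factor from the distribution of the agents' values, and these
factors together make up the initial profile.

\subsection{Preliminary Results}

Fix a $\gamma$-system with profile $\mu$, profile variance $\sigma^2$ and
deficit $\eps$. Let
\[M_k=\pi^Tx(k),\qquad y(k)=x(k)-M_ke,\qquad V_k=\sum_i\pi_iy_i(k)^2,\qquad
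Z_k=\pi^TB(k)y(k).\]
By~\eqref{eqn:B} and $\pi^Ty(k)=0$, we have $M_{k+1}=M_k+qZ_k$ and
$\E_k[Z_k]=0$. The martingale $\{M_k\}$ is bounded, starts at zero, and
converges to the consensus value $M_\infty$.

To analyze step $k$, we draw an auxiliary pair of agents $(\alpha,\beta)$
which, given $W(0),\ldots,W(k)$, equals $(i,j)$ with probability
$\pi_iB_{ij}(k)$. Put
\[X=y_\alpha(k),\qquad Y=y_\beta(k),\qquad R=Y-X-Z_k.\]
We record three properties.
\begin{enumerate}
\item[(P1)] Given $W(0),\ldots,W(k-1)$, both $\alpha$ and $\beta$ have law
$\pi$. Thus $X$ and $Y$ have the same conditional law, with mean zero and
variance $V_k$.
\item[(P2)] The agent $\alpha$ is independent of $W(0),\ldots,W(k)$. Thus $X$
and $Z_k$ are independent given $W(0),\ldots,W(k-1)$.
\item[(P3)] We have $\E_{k+1}[X]=0$ and $\E_{k+1}[Y]=Z_k$, so
$\E_{k+1}[R]=0$.
\end{enumerate}
The centered state evolves according to
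\begin{equation}\label{eqn:y}
y_i(k+1)=y_i(k)+qr_i,\qquad\hbox{where }
r_i=\sum_jB_{ij}(k)\big(y_j(k)-y_i(k)-Z_k\big).
\end{equation}
Note that $r_\alpha$ is the conditional mean of $R$ given $\alpha$ and
$W(0),\ldots,W(k)$. Finally, let
\[s_k=\E_k[Z_k^2],\qquad d_k=\E_k[R^2],\qquad s=\sum_{k\ge0}s_k,\qquad
d=\sum_{k\ge0}d_k,\qquad V^*=\sup_kV_k.\]

Our first lemma refines the variance inequality of~\cite{FH13} by keeping the
remainder. Its last assertion will show that no single step can contribute
much of the variance when the deficit is small.

\begin{lemma}\label{lemma:deficit}
We have $q\E[s]=(1-\eps)\sigma^2$ and
\begin{equation}\label{eqn:deficit}
\lim_{k\to\infty}\E[V_k]+\gamma q\,\E[d]\le\eps\sigma^2.
\end{equation}
In particular, $\eps\ge0$. Moreover, $\prob(V^*>L)\le\sigma^2/L$ for all
$L>0$, and $\sum_ks_k^2\le4V^*d$ almost surely.
\end{lemma}

\begin{proof}
Orthogonality of martingale increments gives $\Var(M_\infty)=q^2\E[s]$, which
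is the first assertion. By (P2) and (P3), $\E_k[XZ_k]=\E_k[RZ_k]=0$. By (P1),
$\E_k[(X+Z_k+R)^2]=\E_k[X^2]$. Expanding the square, we find
\begin{equation}\label{eqn:stationary}
s_k+d_k=-2\E_k[XR]\le2\sqrt{V_kd_k}.
\end{equation}
Hence $s_k^2\le4V_kd_k$, and the last assertion follows. Next,
by~\eqref{eqn:y}, the equality in~\eqref{eqn:stationary}, and
$\E_k[r_\alpha^2]\le d_k$,
\[\E_k[V_{k+1}]=V_k+2q\E_k[XR]+q^2\E_k[r_\alpha^2]
\le V_k-qs_k-\gamma qd_k.\]
Thus $\{V_k\}$ is a nonnegative supermartingale with $V_0=\sigma^2$, and the
maximal inequality gives the bound on $V^*$. Taking expectations and summing
over $k$ gives $\lim_k\E[V_k]+q\E[s]+\gamma q\E[d]\le\sigma^2$, which
is~\eqref{eqn:deficit}.
\end{proof}

We next follow the characteristic function of the centered values. For
$t\in\R$, define
\[\psi_k(t)=\sum_j\pi_je^{\im ty_j(k)},\qquad
a_k(t)=\E_k\big[e^{\im tZ_k}\big]-1.\]
Then $\psi_0=\hat\mu$. Since $\E_k[Z_k]=0$ and $\pi^Ty(k)=0$, we have
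\begin{equation}\label{eqn:basic}
\mathrm{Re}\,a_k(t)\le0,\qquad|a_k(t)|\le\tfrac12t^2s_k,\qquad
|\psi_k(t)-1|\le\tfrac12t^2V_k.
\end{equation}
We omit the argument $t$ when it is fixed.

\begin{lemma}\label{lemma:step}
For each $t$ and $k$, we can write
$\psi_{k+1}=(1-qa_k)\psi_k+\Delta_k+\eta_k$, where
$\Delta_k=\psi_{k+1}-\E_k[\psi_{k+1}]$ and
\[\E_k\big[|\Delta_k|^2\big]\le q^2t^2d_k,\qquad
|\eta_k|\le qt^2\big(d_k+\sqrt{s_kd_k}\big).\]
\end{lemma}

\begin{proof}
By~\eqref{eqn:y}, $\psi_{k+1}=\sum_j\pi_je^{\im ty_j(k)}e^{\im tqr_j}$. Hence
$|\psi_{k+1}-\psi_k|^2\le q^2t^2\sum_j\pi_jr_j^2$. Subtracting the conditional
mean does not increase the conditional second moment, so the bound on
$\Delta_k$ follows. The same formula and $|e^{\im u}-1-\im u|\le u^2/2$ give
\begin{equation}\label{eqn:drift}
\Big|\E_k[\psi_{k+1}]-\psi_k-\im tq\,\E_k\big[Re^{\im tX}\big]\Big|
\le\tfrac12q^2t^2d_k.
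\end{equation}

The steady state lets us evaluate the linear term. By (P1),
$\psi_k=\E_k[e^{\im tY}]=\E_k[e^{\im t(X+Z_k)}e^{\im tR}]$, and by (P2),
$\E_k[e^{\im t(X+Z_k)}]=(1+a_k)\psi_k$. Expanding $e^{\im tR}$, we obtain
\[\Big|a_k\psi_k+\im t\,\E_k\big[Re^{\im t(X+Z_k)}\big]\Big|
\le\tfrac12t^2d_k.\]
By the Cauchy--Schwarz inequality,
$\E_k\big[|R|\,|e^{\im tZ_k}-1|\big]\le|t|\sqrt{s_kd_k}$. Therefore
\begin{equation}\label{eqn:linear}
\Big|a_k\psi_k+\im t\,\E_k\big[Re^{\im tX}\big]\Big|
\le t^2\big(\tfrac12d_k+\sqrt{s_kd_k}\big).
\end{equation}
Now $\eta_k=\E_k[\psi_{k+1}]-\psi_k+qa_k\psi_k$ equals the expression inside
the modulus in~\eqref{eqn:drift} plus $q$ times the one in~\eqref{eqn:linear}.
Since $q\le1$, the bound on $\eta_k$ follows.
\end{proof}

\subsection{Necessary Conditions for Small Deficit}

Let $A(t)=\sum_{k\ge0}a_k(t)$. The series converges absolutely on the almost
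sure event $\{s<\infty\}$. Let $\nu$ be the sum over $k$ of the conditional
laws of $Z_k$ given $W(0),\ldots,W(k-1)$, restricted to $\R\setminus\{0\}$.
Then
\begin{equation}\label{eqn:A}
A(t)=\int\left(e^{\im tz}-1-\im tz\right)\nu(dz),\qquad\int z^2\nu(dz)=s.
\end{equation}
By~\eqref{eqn:LK}, $e^{qA}$ is almost surely the characteristic function of
an infinitely divisible law. The next theorem compares this random law with
the profile. The estimate does not depend on $m$ or $\pi$.

\begin{theorem}\label{thm:stability}
For any $\gamma$-system and any $t\in\R$, with $\delta=\sqrt{\eps/\gamma}$,
\[\E\big|\hat\mu(t)-e^{qA(t)}\big|
\le\delta\sigma|t|+(3\delta+2\delta^2)\,\sigma^2t^2.\]
\end{theorem}

\begin{proof}
Let $G_k=\exp(q\sum_{\ell<k}a_\ell)$. Then $|G_k|\le1$, and $G_{k+1}$ is
determined by $W(0),\ldots,W(k-1)$. By Lemma~\ref{lemma:step},
\[G_{k+1}\psi_{k+1}-G_k\psi_k=G_{k+1}\Delta_k+G_{k+1}\eta_k
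+G_k\psi_k\big(e^{qa_k}(1-qa_k)-1\big).\]
Summing over $0\le k<K$ gives $G_K\psi_K-\hat\mu(t)=T_1+T_2+T_3$, where
$T_1,T_2,T_3$ are the sums of the three terms on the right. The left side has
modulus at most~2, so
\begin{equation}\label{eqn:three}
|G_K\psi_K-\hat\mu(t)|\le|T_1|+|T_2|+\min\{2,|T_3|\}.
\end{equation}
By Lemma~\ref{lemma:deficit}, $\E[s]\le\sigma^2/q$ and
$\E[d]\le\delta^2\sigma^2/q$. The terms of $T_1$ are martingale differences,
and hence
\[\E|T_1|\le q|t|\sqrt{\E[d]}\le\delta\sigma|t|.\]
The Cauchy--Schwarz inequality gives
\[\E|T_2|\le qt^2\Big(\E[d]+\sqrt{\E[s]\E[d]}\Big)
\le(\delta^2+\delta)\sigma^2t^2.\]
For $\mathrm{Re}\,z\le0$, we have
$|e^z(1-z)-1|=|z^2\int_0^1ue^{uz}du|\le|z|^2/2$. By~\eqref{eqn:basic} and
Lemma~\ref{lemma:deficit}, it follows that $|T_3|\le\frac12q^2t^4V^*d$.
Splitting according to whether $V^*>L$, we get
\[\E[\min\{2,|T_3|\}]
\le\inf_{L>0}\Big(\frac{2\sigma^2}L+\frac12q^2t^4L\,\E[d]\Big)
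=2q\sigma t^2\sqrt{\E[d]}\le2\delta\sigma^2t^2.\]
Finally, by~\eqref{eqn:deficit} and~\eqref{eqn:basic},
$\limsup_K\E|G_K-G_K\psi_K|\le\frac12\eps\sigma^2t^2\le\delta^2\sigma^2t^2$.
We take expectations in~\eqref{eqn:three}, add the four bounds, and use
$G_K\to e^{qA(t)}$ almost surely.
\end{proof}

We now pass to a sequence of systems.

\begin{theorem}\label{thm:necessary}
Let $\mu$ have mean zero and finite positive variance. Suppose that a
sequence of $\gamma$-systems approximates $\mu$ and that its deficits tend to
zero. Then $\mu$ is infinitely divisible. If $\Lambda$ is its exponent, the
consensus values converge in distribution to the law with characteristic
function $\exp(\Lambda(qt)/q)$.
\end{theorem}

\begin{proof}
Index the systems by $N$. By Theorem~\ref{thm:stability} and the convergence
of the profiles and their variances,
\begin{equation}\label{eqn:conv}
\lim_{N\to\infty}\E\big|\hat\mu(t)-e^{qA_N(t)}\big|=0
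\qquad\hbox{for every }t\in\R.
\end{equation}
By dominated convergence,
$\E\int|\hat\mu(t)-e^{qA_N(t)}|e^{-t^2}dt\to0$. For each $N$, pick an outcome
with $s<\infty$ at which this integral does not exceed its mean. We obtain
infinitely divisible laws $\rho_N$ with
$\int|\hat\mu(t)-\hat\rho_N(t)|e^{-t^2}dt\to0$. Let $\kappa$ be the Gaussian
law with $\hat\kappa(t)=e^{-t^2}$. By Fourier inversion, the densities of
$\rho_N*\kappa$ converge pointwise to the density of $\mu*\kappa$, so these
laws converge weakly by Scheff\'e's lemma. Dividing their characteristic
functions by $\hat\kappa$ shows that $\rho_N\to\mu$ weakly. Hence $\mu$ is
infinitely divisible.

Fix $t$. We claim that $qA_N(t)\to\Lambda(t)$ in probability. Let
$h_N=qA_N-\Lambda$ and $\Gamma=\{z\in\mathbb C\mid e^z=1\}$.
By~\eqref{eqn:conv}, for each $u$ the distance from $h_N(u)$ to $\Gamma$ tends
to zero in probability. By~\eqref{eqn:A}, $|A_N'(u)|\le|u|s$. Given $L$, we can
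therefore fix a finite grid from $0$ to $t$, independent of $N$, such that on
$\{s\le L\}$ the function $h_N$ changes by at most~1 between consecutive grid
points. With probability tending to one, $h_N$ is within distance~1 of
$\Gamma$ at all grid points. Distinct points of $\Gamma$ are more than~6 apart
and $h_N(0)=0$. So when both events occur, the point of $\Gamma$ nearest to
$h_N(t)$ is~$0$. Since $\E[s]$ is bounded in $N$, the probability of
$\{s>L\}$ is uniformly small for large $L$, and the claim follows.

We now drop the index $N$. Let $P_k=\prod_{\ell<k}(1+a_\ell(t))$. Each factor
has modulus at most~1, so $|P_k|$ is nonincreasing, and $P_k$ converges almost
surely to a limit $P_\infty$. For $\mathrm{Re}\,z\le0$, we have $|e^z|\le1$
and $|e^z-1-z|\le|z|^2/2$. Thus
\[\big|P_\infty-e^{A(t)}\big|\le\tfrac12\sum_k|a_k|^2\le\tfrac12t^4V^*d,\]
which tends to zero in probability as $N\to\infty$ by
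Lemma~\ref{lemma:deficit}. Consequently, $P_\infty$ tends in probability to
$c=\exp(\Lambda(t)/q)$, where $0<|c|\le1$.

Let $\tau=\inf\{k\ge0\mid|P_{k+1}|<|c|/2\}$. This is a stopping time, because
$P_{k+1}$ is determined by $W(0),\ldots,W(k-1)$. Also,
$\prob(\tau<\infty)\le\prob(|P_\infty|<|c|/2)\to0$. The process
\[U_k=\frac{\exp(\im tM_{\min\{k,\tau\}}/q)}{P_{\min\{k,\tau\}}}\]
is a martingale with $U_0=1$ and $|U_k|\le2/|c|$, so its limit satisfies
$\E[U_\infty]=1$. On $\{\tau=\infty\}$, we have
$U_\infty=e^{\im tM_\infty/q}/P_\infty$. Hence
$cU_\infty-e^{\im tM_\infty/q}$ is bounded by~3 in modulus and tends to zero
in probability. It follows that
$\E[e^{\im tM_\infty/q}]\to\exp(\Lambda(t)/q)$. Replacing $t$ by $qt$ and
applying L\'evy's continuity theorem completes the proof.
\end{proof}

\subsection{Necessary and Sufficient Conditions for the Worst Case}

Combining the construction of Section~\ref{sec:shift} with the preceding
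analysis, we arrive at the characterization of the worst case.

\begin{theorem}\label{thm:main}({\it Infinite Divisibility Theorem}) \
Let $\gamma\in(0,1)$, and let $\mu$ be a law on $\R$ with mean zero and
variance $\sigma^2\in(0,\infty)$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The law $\mu$ is infinitely divisible.
\item[(b)] Some sequence of $\gamma$-systems approximates $\mu$ and has
consensus values whose variances tend to $(1-\gamma)\sigma^2$.
\item[(c)] There is such a sequence in which the models are i.i.d., ergodic
and doubly stochastic in expectation.
\end{enumerate}
Along every sequence as in (b), the consensus values converge in distribution
to the law with characteristic function $\exp(\Lambda(qt)/q)$, where $\Lambda$
is the exponent of $\mu$. If $\gamma=1-1/n$ for an integer $n\ge2$, then
(a)--(c) are also equivalent to the following statement.
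\begin{enumerate}
\item[(d)] Some sequence of $\gamma$-systems approximates $\mu$ and has
consensus values converging in distribution to the mean of $n$ independent
samples from $\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a sequence approximating $\mu$, the condition on the variances in (b)
means that the deficits tend to zero. Thus Theorem~\ref{thm:sufficient} gives
(a)$\implies$(c), and (c)$\implies$(b) is immediate.
Theorem~\ref{thm:necessary} gives (b)$\implies$(a) and the limit law.

Now let $q=1/n$. Then $\exp(\Lambda(qt)/q)=\hat\mu(t/n)^n$, so
(b)$\implies$(d). Conversely, under (d), lower semicontinuity of second
moments shows that the variances of the consensus values have limit inferior
at least $\sigma^2/n$. Their limit superior is at most $\sigma^2/n$ by
Lemma~\ref{lemma:deficit}, and (b) follows.
\end{proof}

For instance, Gaussian, centered Poisson and centered exponential laws allow
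the worst case for every $\gamma$, while a uniform law on an interval allows
it for no $\gamma\in(0,1)$. Since the profile of a single system has bounded
support, we also obtain a gap that no increase in the size of the network can
close.

\begin{corollary}\label{cor:gap}
Let $\mu$ be finitely supported, with mean zero and positive variance. There
is $\eps_0>0$, depending only on $\mu$ and $\gamma$, such that every
$\gamma$-system with profile $\mu$ has deficit at least $\eps_0$.
\end{corollary}

\begin{proof}
Otherwise, some sequence of systems with profile $\mu$ satisfies (b) of
Theorem~\ref{thm:main}. Then $\mu$ is infinitely divisible with bounded
support, so it is a point mass. This contradicts its positive variance.
\end{proof}

Both assumptions are needed here as well. Without feedback, the i.i.d.\ model
$W(k)=ee_{J(k)}^T$ with $J(k)$ of law $\pi$ has consensus variance $\sigma^2$
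for every profile, which is the value of the bound at $\gamma=0$. In
Example~\ref{exam:steady}, which has no common steady state, the consensus
value has variance $\frac14$. This is exactly $1-\gamma=\frac12$ times the
variance of the three-point profile defined by the mean weights.

\section{Conclusion}\label{sec:conclusion}

For independent models with a common steady state in expectation, the strong
feedback constant has a statistical meaning. Feedback $1-1/n$ makes the
consensus value at least as accurate as a poll of $n$ agents under every
convex loss. For $n\ge2$, the two can have the same limiting law precisely
when the limiting profile, assumed to have finite positive variance, is
infinitely divisible. When $1/(1-\gamma)$ is not an integer, our convex
comparison rounds the sample size down, although the variance bound and its
extremal laws remain exact. We have not determined the smallest possible
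deficit for a profile that is not infinitely divisible.

The proofs of the sampling theorem and of the necessary conditions use
independence only through the identity $\E_k[\pi^TW(k)]=\pi^T$, which also
gives the existence of $\lambda_\pi$ by martingale convergence. They
therefore apply to networks chosen in response to the past states, as long as
this identity and strong feedback hold.

\end{document}
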